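# A SHORT PROOF OF THE MINIMUM VARIANCE THEOREM FOR $D$-KERNEL POPULATION MONTE CARLO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc, Guillin, Marin and Robert showed that their update of the mixture weights in Population Monte Carlo decreases the asymptotic variance and drives it to its minimum over all mixtures, provided that the kernels are almost everywhere positive and one of them satisfies a second moment condition. We give a short, self-contained proof under the same assumptions. One Lyapunov function replaces the study of fixed points. The minimizer need not be unique, and the excess asymptotic variance after $t$ updates is $o(1/t)$. As a complement, we show by an example that the moderate deviation principle of the same paper can fail at scales $b_N\gg N^{1/4}$. We prove it for $b_N=o(N^{1/4})$, bounded integrands and exponentially integrable importance weights.

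**Mathematics Subject Classification.** 60F05, 60F10, 65C05.

*Keywords and phrases.* Importance sampling, Lyapunov function, mixtures, moderate deviations, population Monte Carlo, variance reduction.

## 1. INTRODUCTION

The accuracy of an importance sampling approximation to

$$\pi(h)=\int_\Omega h(x)\pi(x)\,\mu(dx)$$

depends on the proposal distribution. Population Monte Carlo (PMC), introduced by Cappé *et al.* [1], learns this proposal from earlier samples. In the $D$-kernel version, the proposal is a mixture of $D$ fixed kernels and only its weights are learned.

The main theorem of Douc *et al.* [7] concerns a particular update of these weights. Under the positivity and moment assumptions (A1) and (A2) below, it makes three assertions:

- the ideal update never increases the asymptotic variance;
- its iterates converge to weights of minimum variance;
- the empirical weights converge to the ideal ones as the sample size grows.

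These are Propositions 3.1–3.3 of [7] for the self-normalized estimator and Propositions 3.4–3.6 for the unnormalized one. We prove both cases together.

The difficulty lies in the last two assertions, for which [7] relies on the companion paper [6]. The route to convergence goes through continuity of the update on the closed simplex, the equality case of the variance inequality, finiteness of the set of fixed points, repulsion from non-optimal points, and confinement to one of several disjoint neighborhoods. It also uses uniqueness of the minimizer, which can fail when two kernels coincide. Consistency is derived from a limit theorem for triangular arrays, a separate law of large numbers for PMC, and perturbation estimates.

We use neither the analysis of fixed points nor these limit theorems. Completing a square shows how much the variance $V$ drops at each step. That drop makes

$$\prod_d\alpha_d^{k\gamma_d}-CV(\alpha)$$

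nondecreasing along the iterates, where $\gamma$ is any cluster point and $k,C$ are constants. Convergence to $\gamma$ follows at once. For consistency, we condition *before* resampling. The particles are then iid, and truncation with a variance bound suffices.

The update belongs to a well-studied family of multiplicative algorithms. In optimal design, Yu [11] proved monotonicity, and convergence under hypotheses that include strict monotonicity and strict concavity. Zhao [12] gave a direct proof of monotonicity. Daudel and Douc [4] proved convergence of damped versions of the update, for linearly independent kernels that all satisfy an integrability condition. Chu and Li [2] obtained rates under a two-sided curvature condition that is not assumed here.

Several of our ingredients are borrowed. Proposition 3.1 is the Jensen inequality of [7] with its remainder retained. The product $\prod_d\alpha_d^{\gamma_d}$ is the classical Lyapunov function of replicator dynamics [9]. The idea of centering it, or the corresponding relative entropy, at a cluster point appears in Losert and Akin [10] and in Csiszár and Tusnády [3]. The observation that no weight can grow geometrically forever is used in [6, 7]. Our contribution is the estimate (7), which ties the product to the variance.

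Section 2 describes the algorithm and Section 3 states the three parts of the main theorem. Section 4, on which that theorem does not depend, concerns moderate deviations. The deferred proofs are in Section 5.

## 2. POPULATION MONTE CARLO

### 2.1. Setting

Let $\pi$ be a probability density with respect to a $\sigma$-finite measure $\mu$, let $h\in L^1(\pi)$, and write $\bar\pi=\pi\otimes\pi$. Let $Q_1,\dots,Q_D$ be Markov kernels with densities $q_d(x,x')$. For $\alpha$ in the probability simplex $\mathcal S_D$, put $m_\alpha=\sum_d\alpha_dq_d$. The assumptions of [7] are

$$\bar\pi\{q_d(x,x')=0\}=0\quad\text{for every }d,\tag{A1}$$

$$\bar\pi\left\{(1+h^2(x'))\frac{\pi(x')}{q_{\bar d}(x,x')}\right\}<\infty\quad\text{for some }\bar d.\tag{A2}$$

### 2.2. The $D$-kernel algorithm

At time $0$, draw $x_{1,0},\dots,x_{N,0}$ independently from a density $g_0$ dominating $\pi$, and set $\omega_{i,0}=\pi(x_{i,0})/g_0(x_{i,0})$ and $\alpha^{1,N}=(1/D,\dots,1/D)$. For every $t$, write

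$$\hat\pi_t=\sum_i\omega_{i,t}\delta_{x_{i,t}}\Big/\sum_i\omega_{i,t}.$$

Let $\mathcal F_t$ be the history up to the production of this weighted sample, before it is resampled. We treat two estimators:

- for the *self-normalized* estimator $\hat\pi_t(h)$, set $a=\pi(h)$ and $\hat a_t=\hat\pi_t(h)$;
- for the *unnormalized* estimator $N^{-1}\sum_i\omega_{i,t}h(x_{i,t})$, set $a=\hat a_t=0$.

**Iteration $t\ge1$.**

a) Resample an ancestor, choose a kernel and move. That is, given $\mathcal F_{t-1}$, draw $N$ iid triples $\xi_{i,t}=(\tilde x_{i,t-1},K_{i,t},x_{i,t})$ from

$$P_{t,N}(dx,d,dx')=\hat\pi_{t-1}(dx)\,\alpha_d^{t,N}\,Q_d(x,dx').$$

b) Set $\omega_{i,t}=\pi(x_{i,t})/m_{\alpha^{t,N}}(\tilde x_{i,t-1},x_{i,t})$.

c) Define $\alpha^{t+1,N}\in\mathcal S_D$ by

$$\alpha_d^{t+1,N}\propto\frac1N\sum_{i=1}^N\omega_{i,t}^2\,(h(x_{i,t})-\hat a_t)^2\,\mathbb I_d(K_{i,t}).\tag{1}$$

This covers the updates (4) and (8) of [7]. If a normalizing sum vanishes, equal weights are used. The proof shows that this event has probability tending to zero.

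## 3. VARIANCE REDUCTION AND OPTIMALITY

Define

$$\nu(dx,dx')=\pi(x')(h(x')-a)^2\,\bar\pi(dx,dx'),\qquad V(\alpha)=\nu(1/m_\alpha).$$

We assume $\nu\ne0$ throughout, since otherwise the variance is zero and the ideal update is undefined. Then $V>0$, and (A2) makes $V(\alpha)$ finite when all coordinates of $\alpha$ are positive. The asymptotic variance will be

$$\sigma^2(\alpha)=V(\alpha)-(\pi(h)-a)^2,$$

so it is enough to study $V$. The ideal update $F$ is defined wherever $V(\alpha)<\infty$, by

$$r_d(\alpha)=\frac{\nu(q_d/m_\alpha^2)}{V(\alpha)},\qquad F(\alpha)_d=\alpha_d\,r_d(\alpha),\tag{2}$$

with $0\cdot\infty=0$. The vector $F(\alpha)$ lies in $\mathcal S_D$ and, by (A1), has the same support as $\alpha$. (In the unnormalized case this corrects two misprints in [7], Section 3.2: the additive constant in the variance and the normalization of the update.)

**Proposition 3.1.** *Assume (A1) and (A2), and let $c=\nu(\min_dq_d/\max_dq_d^2)\in(0,\infty)$. For every $\alpha\in\mathcal S_D$ with $V(\alpha)<\infty$, writing $r_d=r_d(\alpha)$,*

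$$V(\alpha)-V(F(\alpha))\ \ge\ c\sum_{d:\,\alpha_d>0}\alpha_d\frac{(r_d-1)^2}{r_d}\ \ge\ 0.\tag{3}$$

*Proof.* We have $c>0$ by (A1), and $c\le\nu(1/q_{\bar d})<\infty$ by (A2). Put $\beta=F(\alpha)$ and $s=m_\alpha/m_\beta$, and sum over the support of $\alpha$. Expanding the square gives

$$\sum_d\frac{q_d}{m_\alpha^2}\,\beta_d\Big(\frac1{r_d}-s\Big)^2=\sum_d\frac{\alpha_d}{r_d}\frac{q_d}{m_\alpha^2}-\frac1{m_\beta}.$$

By (2), the right side has $\nu$-integral $V(\alpha)-V(\beta)$. On the left, $q_d/m_\alpha^2\ge\min_lq_l/\max_lq_l^2$. Since $1/r_d$ has mean $1$ under $\beta$, we also have

$$\sum_d\beta_d(1/r_d-s)^2\ge\sum_d\beta_d(1/r_d-1)^2=\sum_d\alpha_d(r_d-1)^2/r_d.\qquad\square$$

The ideal weights are

$$\alpha^1=(1/D,\dots,1/D),\qquad\alpha^{t+1}=F(\alpha^t).\tag{4}$$

All their coordinates are positive. The next two results are proved in Sections 5.1 and 5.2.

**Proposition 3.2.** *Under (A1) and (A2), $\alpha^t$ converges to a minimizer of $V$ on $\mathcal S_D$, and $V(\alpha^t)-\min V=o(1/t)$.*

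**Proposition 3.3.** *Under (A1) and (A2), for each $t\ge1$, $\alpha^{t,N}\to\alpha^t$ in probability as $N\to\infty$. Moreover, $\sqrt N$ times the error of the estimator at time $t$ converges in law to $\mathcal N(0,\sigma^2(\alpha^t))$.*

## 4. MODERATE DEVIATIONS

Fix $T$, bounded measurable functions $\psi_0,\dots,\psi_T$, and $b_N\to\infty$ with $b_N=o(\sqrt N)$. Put $\bar\psi_t=\psi_t-\pi(\psi_t)$ and

$$M_{N,t}=\frac{\sqrt N}{b_N}\hat\pi_t(\bar\psi_t),\qquad v_0=\pi\Big(\bar\psi_0^2\frac{\pi}{g_0}\Big),\qquad v_t=\bar\pi\Big(\bar\psi_t^2(x')\frac{\pi(x')}{m_{\alpha^t}(x,x')}\Big)\quad(t\ge1).$$

By the *moderate deviation principle* (MDP) we mean the large deviation principle for $(M_{N,t})_{0\le t\le T}$ with speed $b_N^2$ and good rate function

$$I(z)=\sup_u\{\langle u,z\rangle-\Lambda(u)\},\qquad\Lambda(u)=\tfrac12\sum_tu_t^2v_t.$$

Theorem 5.1 of [7] asserts it under (A1), (A2) and the existence of $\lambda>0$ such that

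$$\sup_x\int\exp\{\lambda\pi(x')/q_d(x,x')\}\,\pi(dx')<\infty\quad\text{for every }d.\tag{A3}$$

These assumptions are not sufficient, because one large importance weight can displace the update (1). Write $U_N\Rightarrow u$ if $b_N^{-2}\log\mathbb P(|U_N-u|>\epsilon)\to-\infty$ for all $\epsilon>0$. The additional condition we use is

$$\alpha^{t,N}\Rightarrow\alpha^t\qquad(1\le t\le T).\tag{5}$$

**Theorem 4.1.** *Assume (A1), (A3) and $\pi(e^{\lambda\pi/g_0})<\infty$.*

(i) *Let the algorithm use any $\mathcal F_{t-1}$-measurable weights $\alpha^{t,N}$. If (5) holds for some vectors $\alpha^t$ with positive coordinates, then the MDP holds.*

(ii) *For the updates (1) and (4), condition (5) holds if $h$ is bounded and $b_N=o(N^{1/4})$.*

The exponent $1/4$ cannot be improved.

**Proposition 4.2.** *There is an example satisfying (A1)–(A3), with $g_0=\pi$ and $h=\psi_2$ bounded, in which the MDP for the updates (1) and (4) fails whenever $b_N/N^{1/4}\to\infty$.*

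## 5. PROOFS

### 5.1. Proof of Proposition 3.2

Integrate $1/m_\beta+m_\beta/m_\alpha^2\ge2/m_\alpha$ against $\nu$. Whenever $V(\alpha)$ and the $r_d(\alpha)$ are finite, this gives

$$\sum_d\beta_d\,(r_d(\alpha)-1)\ge1-\frac{V(\beta)}{V(\alpha)}\qquad(\beta\in\mathcal S_D).\tag{6}$$

*Convergence.* Let $\gamma$ be a cluster point of $(\alpha^t)$. The sequence $V_t=V(\alpha^t)$ is nonincreasing, so Fatou's lemma gives $V(\gamma)\le V_t$ for all $t$. Choose $k$ such that $k\gamma_d\ge1$ whenever $\gamma_d>0$, and put

$$W(\alpha)=\prod_{d:\,\gamma_d>0}\alpha_d^{k\gamma_d},\qquad W_t=W(\alpha^t).$$

This choice ensures that $\gamma_dW_t\le\alpha_d^t$ for all $d$. Write $r_d=r_d(\alpha^t)$. Using $e^u\ge1+u$, then $\log r\ge1-1/r=(r-1)-(r-1)^2/r$, and finally (6) and (3), we get

$$\begin{aligned}W_{t+1}-W_t&\ge kW_t\sum_d\gamma_d\log r_d\\&\ge kW_t\sum_d\gamma_d(r_d-1)-k\sum_d\alpha_d^t\frac{(r_d-1)^2}{r_d}\\&\ge kW_t\Big(1-\frac{V(\gamma)}{V_t}\Big)-\frac kc\,(V_t-V_{t+1}).\end{aligned}\tag{7}$$

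Thus the bounded sequence $W_t-(k/c)V_t$ is nondecreasing. Hence $W_t$ converges, and by continuity its limit is $W(\gamma)$. By the weighted arithmetic-geometric mean inequality, $\gamma$ is the only maximizer of $W$ on $\mathcal S_D$. It is therefore the only cluster point, and $\alpha^t\to\gamma$.

*Optimality.* For large $t$ we have $m_{\alpha^t}\ge m_\gamma/2$, so $V_t\to V(\gamma)$ by dominated convergence. Since $\alpha_d^{t+1}=\alpha_d^tr_d(\alpha^t)$ stays in $(0,1]$, Fatou's lemma gives

$$r_d(\gamma)\le\liminf_tr_d(\alpha^t)\le1\quad\text{for every }d.$$

Now (6) with $\alpha=\gamma$ yields $V(\beta)\ge V(\gamma)$ for all $\beta$.

*Rate.* Since $W_t\to W(\gamma)>0$, summing (7) gives $\sum_t(V_t-V(\gamma))<\infty$. The terms are nonincreasing, so they are $o(1/t)$. $\square$

### 5.2. Proof of Proposition 3.3

Limits in this section are in probability. We show by induction on $t$ that

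$$\alpha^{t,N}\to\alpha^t\quad\text{and}\quad\hat\pi_{t-1}(\varphi)\to\pi(\varphi)\ \text{ for all }\varphi\in L^1(\pi).\tag{8}$$

Null sets cause no ambiguity: the particles have $\mu$-densities, so a particle in a given $\pi$-null set almost surely has weight zero. For $t=1$, (8) is the ordinary law of large numbers. Assume (8) at time $t$ and set

$$P_t(dx,d,dx')=\pi(dx)\,\alpha_d^t\,Q_d(x,dx'),\qquad w(x,x')=\frac{\pi(x')}{m_{\alpha^t}(x,x')}.$$

Since every $\alpha_d^t$ is positive, there are random $\kappa_N\to1$ such that, for all $d$ and $i$,

$$\kappa_N^{-1}\alpha_d^t\le\alpha_d^{t,N}\le\kappa_N\alpha_d^t,\qquad\text{hence}\qquad\kappa_N^{-1}w(\xi_{i,t})\le\omega_{i,t}\le\kappa_Nw(\xi_{i,t}).\tag{9}$$

Let $f\ge0$ be $P_t$-integrable. Applying (8) to $\varphi(x)=\sum_d\alpha_d^t\int f(x,d,x')Q_d(x,dx')$ and using (9), we get $P_{t,N}(f)\to P_t(f)$. The $\xi_{i,t}$ are conditionally iid, so splitting $f$ at level $L$ and bounding the variance of the lower part gives

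$$\mathbb E\Big[\Big|\frac1N\sum_if(\xi_{i,t})-P_{t,N}(f)\Big|\ \Big|\ \mathcal F_{t-1}\Big]\le\frac L{\sqrt N}+2P_{t,N}(f\mathbb I_{f>L}).$$

The right side tends to $2P_t(f\mathbb I_{f>L})$, which is arbitrarily small for large $L$. By the conditional Markov inequality, $N^{-1}\sum_if(\xi_{i,t})\to P_t(f)$. Using (9) again and separating positive and negative parts, we obtain for $j=1,2$

$$\frac1N\sum_i\omega_{i,t}^jf(\xi_{i,t})\to P_t(w^jf)\qquad\text{whenever }P_t(w^j|f|)<\infty.\tag{10}$$

By (A1), $P_t(w\varphi(x'))=\pi(\varphi)$. The case $j=1$ therefore gives $N^{-1}\sum_i\omega_{i,t}\to1$ and $\hat\pi_t(\varphi)\to\pi(\varphi)$. In particular, $\hat a_t\to a$.

By (A2), $P_t(w^2(1+h^2(x')))<\infty$. Expanding the square in (1) and using the case $j=2$, we see that the right side of (1) tends to

$$P_t\big(w^2(h(x')-a)^2\,\mathbb I_d\big)=\alpha_d^t\,\nu(q_d/m_{\alpha^t}^2)=V(\alpha^t)\,\alpha_d^{t+1}.$$

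Normalizing completes the induction.

It remains to identify the asymptotic variance. Put $Y_i=\omega_{i,t}(h(x_{i,t})-a)$ and $y=w\,(h(x')-a)$. Given $\mathcal F_{t-1}$, the $Y_i$ are iid, with mean $\pi(h)-a$ on an event of probability tending to one. Their second moment tends to $P_t(y^2)=V(\alpha^t)$. For fixed $\epsilon,L>0$ and large $N$, on $\{\kappa_N\le2\}$,

$$\mathbb E\big[Y_1^2\mathbb I_{|Y_1|>\epsilon\sqrt N}\mid\mathcal F_{t-1}\big]\le4P_{t,N}(y^2\mathbb I_{|y|>L})\to4P_t(y^2\mathbb I_{|y|>L}).$$

Letting $L\to\infty$ gives Lindeberg's condition in probability. Lindeberg's central limit theorem, applied conditionally along almost surely convergent subsequences, shows that $N^{-1/2}\sum_i(Y_i-\pi(h)+a)$ converges in law to $\mathcal N(0,\sigma^2(\alpha^t))$. This is the claim in the unnormalized case. In the self-normalized case, divide by $N^{-1}\sum_i\omega_{i,t}\to1$. $\square$

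This completes the proof of the main theorem.

### 5.3. Proof of Theorem 4.1

We follow the conditional Laplace transform method of [7, 8] and use two standard results from [5].

- *Gärtner–Ellis (Theorem 2.3.6).* If $b_N^{-2}\log\mathbb Ee^{b_N^2\langle u,Z_N\rangle}$ converges for all $u$ to a finite differentiable function, then $Z_N$ satisfies the large deviation principle with speed $b_N^2$, and the good rate function is the convex conjugate of the limit.
- *Exponential equivalence (Theorem 4.2.13).* This principle passes to $Z'_N$ if $Z'_N-Z_N\Rightarrow0$.

The relation $\Rightarrow$ is preserved by functions continuous at the limit. Below, $C$ denotes deterministic constants, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, with $\mathcal F_{-1}$ trivial.

Since $e^z\le1+ze^z$ and $m_\alpha\ge\min_dq_d$, the assumptions give $\mathbb E_te^{\lambda\omega_{i,t}}\le C$, whatever the mixture weights. For bounded $\psi$, the variables $Y_i=\omega_{i,t}\psi(x_{i,t})-\pi(\psi)$ are conditionally iid and centered. Taylor's formula gives, for small $\theta$,

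$$\log\mathbb E_te^{\theta\sum_iY_i}=\tfrac12N\theta^2\,\mathbb E_tY_1^2+O(N|\theta|^3),\tag{11}$$

where $\mathbb E_tY_1^2\le C$ and the remainder bound is deterministic. Chernoff's inequality gives $N^{-1}\sum_iY_i\Rightarrow0$. Hence $N^{-1}\sum_i\omega_{i,t}\Rightarrow1$ and $\hat\pi_t(\psi)\Rightarrow\pi(\psi)$ for all $t$.

For bounded $f$ and $t\ge1$, the function $x\mapsto\sum_d\alpha_d^t\int w^2f\,Q_d(x,dx')$ is bounded by (A3). Together with (9), this shows that

$$\alpha^{t,N}\Rightarrow\alpha^t\quad\text{implies}\quad\mathbb E_t[\omega_{1,t}^2f(\xi_{1,t})]\Rightarrow P_t(w^2f).\tag{12}$$

*Proof of (i).* Let $Z_{N,t}=(b_N\sqrt N)^{-1}\sum_i\omega_{i,t}\bar\psi_t(x_{i,t})$. Fix $u$ and put

$$S=b_N^2\langle u,Z_N\rangle,\qquad H=\sum_t\log\mathbb E_te^{b_N^2u_tZ_{N,t}}.$$

Successive conditioning gives $\mathbb Ee^{S-H}=1$ and, by (11), $\mathbb Ee^{2S}\le e^{Cb_N^2}$. By (11) and (12), $H/b_N^2$ is bounded and $H/b_N^2\Rightarrow\Lambda(u)$. By the Cauchy–Schwarz inequality, the event $\{|H/b_N^2-\Lambda(u)|>\epsilon\}$ therefore contributes $o(1)$ to both $\mathbb Ee^S$ and $\mathbb Ee^{S-H}$. Thus

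$$(1-o(1))\,e^{(\Lambda(u)-\epsilon)b_N^2}\le\mathbb Ee^S\le e^{(\Lambda(u)+\epsilon)b_N^2}+o(1),$$

and the Gärtner–Ellis theorem applies to $Z_N$. Finally, for $\epsilon,R>0$,

$$\mathbb P(|M_{N,t}-Z_{N,t}|>\epsilon)\le\mathbb P(|Z_{N,t}|>R)+\mathbb P\Big(\Big|\frac N{\sum_i\omega_{i,t}}-1\Big|>\frac\epsilon R\Big).$$

Letting $N\to\infty$ and then $R\to\infty$ on the logarithmic scale gives $M_{N,t}-Z_{N,t}\Rightarrow0$.

*Proof of (ii).* Take $|f|\le1$, and put $X_i=\omega_{i,t}^2f(\xi_{i,t})$ and $X_i'=X_i\mathbb I_{\omega_{i,t}\le\sqrt N}$. The truncation changes some term with probability at most $CNe^{-\lambda\sqrt N}$, and it changes the conditional mean by at most $C/\sqrt N$.

For $\theta=\pm\lambda/(2\sqrt N)$ we have $|\theta X_i'|\le\lambda\omega_{i,t}/2$. The inequality $e^z\le1+z+z^2e^{|z|}$ then gives $\mathbb E_te^{\theta X_i'}\le\exp(\theta\mathbb E_tX_i'+C/N)$, whence

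$$\mathbb P\Big(\Big|\frac1N\sum_iX_i'-\mathbb E_tX_1'\Big|>\epsilon\Big)\le2e^{C-\lambda\epsilon\sqrt N/2}.$$

As $b_N^2=o(\sqrt N)$, it follows that $N^{-1}\sum_iX_i-\mathbb E_tX_1\Rightarrow0$. By (12), if $\alpha^{t,N}\Rightarrow\alpha^t$, then (10) holds with $\Rightarrow$ for $j=2$ and bounded $f$. Since $h$ is bounded and $\hat a_t\Rightarrow a$, expanding (1) gives $\alpha^{t+1,N}\Rightarrow\alpha^{t+1}$. Induction from $\alpha^{1,N}=\alpha^1$ proves (5). $\square$

### 5.4. Proof of Proposition 4.2

On $\Omega=\{-1,1\}\times\{1,2,\dots\}$ with counting measure, take two kernels that ignore their starting point:

$$\pi(s,n)=n2^{-n-2},\qquad q_1(s,n)=(2+s)2^{-n-2},\qquad q_2(s,n)=(2-s)2^{-n-2}.$$

Let $g_0=\pi$ and $h(s,n)=\psi_2(s,n)=s$. Since $\pi/q_d\le n$, assumptions (A1)–(A3) hold with $\lambda<\log2$. From $\sum_nn^22^{-n}=6$ we get

$$V(\alpha)=\frac6{4-(\alpha_1-\alpha_2)^2}.$$

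By symmetry, $\alpha^t=(1/2,1/2)$ for all $t$. Thus $v_2=3/2$, and the MDP would give $b_N^{-2}\log\mathbb P(M_{N,2}>1)\to-1/3$.

The event $E_N=\{K_{1,1}=1,\ x_{1,1}=(1,\lceil\sqrt{6N}\rceil)\}$ has probability $e^{-O(\sqrt N)}$. On it, $\omega_{1,1}^2/N\to3/2$. The other pairs $(K_{i,1},x_{i,1})$ are iid and independent of $E_N$. Conditionally on $E_N$, the law of large numbers shows that $\hat a_1\to0$ and that the two quantities in (1) tend to $3/2+3/4$ and $3/4$. Hence $\alpha^{2,N}\to\beta=(3/4,1/4)$ in conditional probability. So, for some $\epsilon_N\to0$, the event $G_N=\{|\alpha^{2,N}-\beta|\le\epsilon_N\}$ has probability at least $e^{-O(\sqrt N)}$.

Because the kernels ignore their starting point, $\mathbb P(M_{N,2}>1\mid\mathcal F_1)=p_N(\alpha^{2,N})$ for a deterministic function $p_N$. Choose $\beta^N$ within $\epsilon_N$ of $\beta$ such that $p_N(\beta^N)\le\mathbb P(M_{N,2}>1\mid G_N)$. Since $V(\beta)=8/5$, Theorem 4.1(i) with the deterministic weights $\beta^N$ gives $b_N^{-2}\log p_N(\beta^N)\to-5/16$. If $\sqrt N=o(b_N^2)$, then

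$$\liminf_Nb_N^{-2}\log\mathbb P(M_{N,2}>1)\ge\liminf_Nb_N^{-2}\log\big(\mathbb P(G_N)\,p_N(\beta^N)\big)=-\frac5{16}>-\frac13.\qquad\square$$
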